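\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,natbib,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb E_\oplus}
\newcommand{\g}[1]{\mathbin{\#_{#1}}}

\begin{document}

\title{Which random objects admit monotone response bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing monotone treatment response (MTR) and monotone treatment selection (MTS) bounds for random objects presuppose a Hilbert space embedding. We ask which metrics and orders make such bounds valid for Fr\'echet means. First, on a complete separable geodesic space with unique Fr\'echet means and a directed closed partial order, the Manski--Pepper MTR--MTS bounds are valid if and only if the space is a closed convex subset of a Hilbert space ordered by a cone. Second, we prove a splitting theorem. A locally compact, geodesically complete Hadamard space carries a closed preorder that has a strict comparison and under which MTR orders Fr\'echet means if and only if the space has a line as a factor. For partial orders, this line yields support-free bounds on the size of the treatment effect. Third, on a Riemannian manifold with unique, smoothly varying minimizing geodesics, MTR orders Fr\'echet means under a directed closed partial order if and only if the curvature is nonpositive and the order comes from a parallel field of cones. We apply the results to phylogenetic trees, compositions, and covariance matrices.
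\end{abstract}

\maketitle

\section{Introduction}

The monotone treatment response (MTR) assumption of \citet{Manski97} says that more treatment never lowers an individual's outcome. The monotone treatment selection (MTS) assumption of \citet{MP00} says that those who select more treatment have higher mean potential outcomes. For a binary treatment, MTR signs the average effect, and the two assumptions together place both counterfactual means between the observed means of the untreated and the treated.

\citet{KOO26} carry this analysis over to random objects. They assume that the outcome space is isometric to a closed convex subset of an $L^2$ space and that it is ordered coordinate by coordinate. Many standard geometries are excluded, among them tree space, the sphere, and the affine-invariant and Bures--Wasserstein geometries of covariance matrices. One might expect the embedding to be a technical device. MTR, MTS, and the bounds themselves can be written using only a metric and an order, and \citet{LL11} proved that the affine-invariant mean of matrices is monotone although that space is curved. The question is therefore how far monotonicity-based identification reaches when the researcher may choose any closed order.

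This paper gives three answers. Proposition~\ref{prop:general} is a converse to the result of \citet{KOO26}. On a complete separable geodesic space with unique Fr\'echet means and a directed closed partial order, validity of the MTR--MTS bounds \emph{implies} that the space is a convex subset of a Hilbert space and that the order is given by a cone. No curvature, smoothness, or dimension restriction is needed.

Proposition~\ref{prop:split}, our main result, concerns the much weaker requirement that MTR determine the sign of the effect on the Fr\'echet mean. On a locally compact, geodesically complete Hadamard space, if this holds for a closed preorder with even one strict comparison, then the space is isometric to a product $\R\times\Y'$ and the first coordinate is nondecreasing in the order. Conversely, every such product carries an order of this kind. Thus, on these spaces, monotone response works only when the outcome contains a scalar index whose ordinary mean is the index of the Fr\'echet mean. Examples show that neither local compactness nor geodesic completeness can be dropped.

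Proposition~\ref{prop:manifold} treats Riemannian manifolds with unique, smoothly varying minimizing geodesics, and assumes no sign for the curvature. A directed closed partial order passes from individuals to Fr\'echet means exactly when the curvature is nonpositive and the order is generated by a parallel field of cones. The Lawson--Lim theorem is one case of the sufficiency part.

These results have both negative and positive content. On tree space and on spherical compositions with three or more parts, no closed preorder with a strict comparison lets MTR sign the effect. On the Hadamard spaces above, when a closed partial order does let MTR sign the effect, Proposition~\ref{prop:bound} turns the scalar index into support-free bounds on the distance between counterfactual means. These bounds hold even where the Manski--Pepper formulas fail.

The paper is related to work on monotone means and on splitting in metric geometry. \citet{LL11} derive monotonicity of the Fr\'echet mean from monotonicity of geodesics, and \citet{MS18} study affine-invariant orders on positive definite matrices. \citet{GO26} study ordered Hadamard spaces and take an order-compatible Busemann function as a hypothesis. Splitting from a \emph{given} affine function is well understood \citep{AB98,LS07}; our task is to produce such a function from an order. Sets of directions closed under taking antipodes, which we use for this purpose, appear in the rigidity theorems of \citet{Leeb00} and \citet{Lytchak05}. The sufficiency part of Proposition~\ref{prop:manifold} adapts the curvature argument of \citet{IL19} from norms to cones. We are not aware of an earlier splitting theorem for orders preserved by Fr\'echet means.

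Section~\ref{sec:prelim} states the assumptions and the bounds intrinsically. Section~\ref{sec:general} gives the converse for general geodesic spaces. Sections~\ref{sec:hadamard} and~\ref{sec:manifold} treat Hadamard spaces and manifolds, and Section~\ref{sec:conclusion} concludes. The proofs of the propositions are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geodesics and Fr\'echet means}

Let $(\Y,d)$ be a separable metric space. For a distribution $\mu$ on $\Y$, put $F_\mu(w)=\int d^2(w,y)\,d\mu(y)$. The Fr\'echet mean $\F[Y]$ of $Y\sim\mu$ is the minimizer of $F_\mu$, when this exists and is unique. We call $Y$ \emph{square-integrable} if $F_\mu$ is finite, and \emph{simple} if it takes finitely many values.

Geodesics are minimizing and have constant speed. When the geodesic $[x,y]$ is unique, $x\g{s}y$ denotes its point at fraction $s$ of the way from $x$. In a geodesic space, the minimizers of $(1-s)d^2(\cdot,x)+s\,d^2(\cdot,y)$ are exactly the points at fraction $s$ along geodesics from $x$ to $y$. Hence uniqueness of two-point means is equivalent to uniqueness of geodesics, and the mean of $(1-s)\delta_x+s\delta_y$ is then $x\g{s}y$.

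A \emph{Hadamard space} is a complete CAT(0) space. On such a space every square-integrable $Y$ has a unique Fr\'echet mean \citep{Sturm03}. It is \emph{geodesically complete} if every nonconstant geodesic extends to a line, that is, an isometric copy of $\R$. Products carry the metric $(d_1^2+d_2^2)^{1/2}$, so their Fr\'echet means are computed factor by factor.

\subsection{MTR and MTS for ordered random objects}

Let $\preceq$ be a \emph{closed preorder}: it is reflexive and transitive, and its graph $\mathcal R=\{(x,y):x\preceq y\}$ is closed. It has a \emph{strict comparison} if $x\preceq y$ and $y\not\preceq x$ for some $x,y$. It is a \emph{partial order} if it is antisymmetric, and \emph{directed} if any two points have a common upper bound and a common lower bound. The coordinatewise relations of \citet{KOO26} are closed preorders, and they are partial orders when no coordinate is left unrestricted.

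Let $\mathcal T\subset\R$ be a finite set of treatments, each selected with positive probability. We observe $D_i\in\mathcal T$ and $Y_i=Y_i(D_i)$, and write $m_t=\F[Y_i\mid D_i=t]$.

\begin{assumption}[MTR]
If $t_1\le t_2$, then $Y_i(t_1)\preceq Y_i(t_2)$ almost surely.
\end{assumption}

\begin{assumption}[MTS]
If $t_1\le t_2$, then $\F[Y_i(t)\mid D_i=t_1]\preceq\F[Y_i(t)\mid D_i=t_2]$ for every $t$.
\end{assumption}

In intrinsic notation, the MTR--MTS bounds of \citet[Proposition 1(iv)]{KOO26} read
\begin{equation}\label{eq:MP}
\F[m_{D_i\wedge t}]\preceq\F[Y_i(t)]\preceq\F[m_{D_i\vee t}].
\end{equation}
We distinguish three conclusions that a researcher may wish to draw.

\begin{definition}\label{def:P}
Let $\mathcal T=\{0,1\}$ and $p=\mathbb P[D_i=1]\in(0,1)$. Each property below is required of every model with simple potential outcomes in which the means involved exist and are unique.
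\begin{description}
\item[(P1) Sign] MTR implies $\F[Y_i(0)]\preceq\F[Y_i(1)]$.
\item[(P2) Ordinal bounds] MTR and MTS imply $m_0\preceq\F[Y_i(0)]\preceq\F[Y_i(1)]\preceq m_1$.
\item[(P3) Manski--Pepper bounds] MTR and MTS imply \eqref{eq:MP}, that is,
\[
m_0\preceq\F[Y_i(0)]\preceq m_0\g{p}m_1\preceq\F[Y_i(1)]\preceq m_1 .
\]
\end{description}
\end{definition}

Clearly (P3) implies (P2). Also, (P2) implies (P1), because MTS holds when $D_i$ is independent of the potential outcomes. Property (P1) is the step behind the MTR bounds of \citet{Manski97}, which replace each missing outcome by its smallest or largest admissible value and then compare means. Restricting the definition to binary treatments and simple outcomes only strengthens the necessity results below.

\section{General framework}\label{sec:general}

We start with the full bounds, for which very little structure is needed.

\begin{assumption}\label{ass:general}
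$\Y$ is a complete separable geodesic space on which every simple random object has a unique Fr\'echet mean, and $\preceq$ is a directed closed partial order.
\end{assumption}

The assumption covers the quantile functions, intervals, Aitchison compositions, and covariance matrices of \citet{KOO26}. It also covers every separable Hadamard space with a directed closed partial order.

\begin{proposition}\label{prop:general}
Under Assumption~\ref{ass:general}, the following are equivalent.
\begin{description}
\item[(i)] Property (P3) holds.
\item[(ii)] There are an isometry $\Psi$ of $\Y$ onto a closed convex subset of a Hilbert space and a convex cone $K$ such that $x\preceq y$ if and only if $\Psi(y)-\Psi(x)\in K$.
\end{description}
In that case, MTR and MTS imply \eqref{eq:MP} for every finite $\mathcal T$ and all square-integrable potential outcomes.
\end{proposition}

The embedding assumption is therefore necessary for the bounds. Note that MTS constrains only subgroups whose means are comparable, and most pairs of points may be incomparable. The proof first obtains Euclidean geometry along comparable pairs and then uses directedness to reach every triangle. Directedness cannot be omitted, as Proposition~\ref{prop:split}(iii) shows.

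\section{Outcomes in Hadamard spaces}\label{sec:hadamard}

We now ask what survives in curved spaces, which may be singular and need not have any symmetry.

\begin{assumption}\label{ass:hadamard}
$\Y$ is a locally compact, geodesically complete Hadamard space.
\end{assumption}

Such a space can be written as $\R^k\times\N$, where $k\ge0$ and $\N$ has no line as a factor. Indeed, compactness of closed balls limits the number of lines that can be split off.

\begin{proposition}\label{prop:split}
Suppose that Assumption~\ref{ass:hadamard} holds.
\begin{description}
\item[(i)] Let $\preceq$ be a closed preorder that has a strict comparison and satisfies (P1). Then $\Y$ is isometric to a product $\R\times\Y'$ whose first coordinate $u$ satisfies $u(x)\le u(y)$ whenever $x\preceq y$. In particular, $u(\F[Y])=\E[u(Y)]$ for every square-integrable $Y$. If $\preceq$ is a partial order, the splitting can be chosen so that, for some $\kappa>0$,
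\begin{equation}\label{eq:kappa}
x\preceq y\quad\Longrightarrow\quad u(y)-u(x)\ge\kappa\,d(x,y).
\end{equation}
\item[(ii)] Conversely, if $\Y=\R\times\Y'$, then
\begin{equation}\label{eq:light}
(u,z)\preceq(u',z')\iff u'-u\ge d(z,z')
\end{equation}
is a directed closed partial order satisfying (P1).
\item[(iii)] For a closed partial order on $\Y=\R^k\times\N$, properties (P2) and (P3) are equivalent. They hold if and only if, for some pointed closed convex cone $K\subset\R^k$,
\[
(v,n)\preceq(v',n')\iff n=n'\text{ and }v'-v\in K .
\]
\end{description}
\end{proposition}

Parts (i) and (ii) characterize the spaces in this class on which MTR can sign an effect. Part (iii) shows that MTS is far more demanding. Even the ordinal bounds require that treatment leave the curved factor of every individual's outcome unchanged.

The idea behind part (i) is as follows. Property (P1) makes the order a function of directions at infinity, and the opposite of an increasing direction is a decreasing one. Nonpositive curvature bounds the angle sum of triangles with a vertex at infinity. Applying this bound once to increasing and once to decreasing directions gives two opposite inequalities, so the cone of increasing directions has the same aperture at every point. For a partial order, the axis of that cone is the line that splits off.

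The index $u$ also restores a support-free result when \eqref{eq:MP} fails.

\begin{proposition}\label{prop:bound}
Suppose that Assumption~\ref{ass:hadamard} holds and that $\preceq$ is a closed partial order that has a strict comparison and satisfies (P1). Take $u$ and $\kappa$ as in \eqref{eq:kappa}. Let $\mathcal T=\{0,1\}$, let the potential outcomes be square-integrable, and put
\[
\Delta=\E[u(Y_i)\mid D_i=1]-\E[u(Y_i)\mid D_i=0].
\]
Under MTR and MTS, $\F[Y_i(0)]\preceq\F[Y_i]\preceq\F[Y_i(1)]$, and
\[
d(\F[Y_i(0)],\F[Y_i])\le p\Delta/\kappa,\qquad
d(\F[Y_i],\F[Y_i(1)])\le(1-p)\Delta/\kappa .
\]
\end{proposition}

\begin{example}[Phylogenetic trees]
Let $\Y$ be the space of unrooted trees with a fixed number of leaves, at least four, described by their interior edge lengths \citep{BHV01}. This is a CAT(0) complex of finitely many orthants. Each face of codimension one lies in three maximal orthants, so the space is geodesically complete. A continuous function that is affine along geodesics has zero slope normal to such a face, because any two of its three normal slopes sum to zero. It therefore depends on no edge length and is constant. Hence $\Y$ has no line factor, and no closed preorder with a strict comparison satisfies (P1). In particular, for every nonconstant continuous summary $f$, there is a treatment that weakly raises $f$ for each individual and strictly lowers $f$ at the Fr\'echet mean. \qed
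\end{example}

\begin{example}[Covariance matrices]
Give the positive definite $m\times m$ matrices, $m\ge2$, the metric $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The Euclidean factor is a line, with coordinate $u=m^{-1/2}\log\det$. The Loewner order satisfies (P1) by \citet{LL11}. By part (iii) it violates (P2), as does every closed partial order that compares two nonproportional matrices. However, \eqref{eq:kappa} holds with $\kappa=m^{-1/2}$, since the Frobenius norm of a positive semidefinite matrix is at most its trace. Proposition~\ref{prop:bound} then gives
\[
d(\F[Y_i(0)],\F[Y_i(1)])\le\E[\log\det Y_i\mid D_i=1]-\E[\log\det Y_i\mid D_i=0]
\]
under Loewner MTR and MTS. \qed
\end{example}

\begin{remark}[Both hypotheses are needed]
For geodesic completeness, take $\Y=[-1,0]^2\cup[0,1]^2$ with its path metric and the coordinatewise order. This is a compact Hadamard space and a sublattice of $\R^2$. Let $\gamma,\sigma$ be geodesics with $\gamma\le\sigma$ at both endpoints. The paths $\gamma\wedge\sigma$ and $\gamma\vee\sigma$ have the same respective endpoints and the same total energy, so $\gamma=\gamma\wedge\sigma$ by uniqueness of geodesics. This is the lattice argument of \citet{Topkis78}, and it gives (P1) by Lemma~\ref{lem:convex}. Yet every affine function is constant. Any two segments joining the origin to different squares form a geodesic, so such a function has the same slope in all unit directions of each square, and that slope must be zero.

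For local compactness, take the positive definite operators of the form identity plus Hilbert--Schmidt on an infinite-dimensional separable space, with the metric of the previous example. They form a geodesically complete Hadamard space on which the Loewner order satisfies (P1) \citep{LL13}. Up to an additive constant, a continuous affine function equals $c\log\det$ on all finite blocks, with a common $c$. The operator with $j$ eigenvalues $e^{1/j}$ and all others $1$ tends to the identity and has $\log\det=1$. Hence $c=0$, and there is no line factor because the finite blocks are dense.
\end{remark}

\subsection{Numerical illustration}

Let $\Y'$ consist of three half-lines joined at $o$, and order $\R\times\Y'$ by \eqref{eq:light}. Suppose that $p=1/2$ and that treatment has no effect. The untreated are equally likely to have outcome $(0,a_1)$, $(0,a_2)$, or $(0,a_3)$, where $a_j$ is at distance $6$ on leg $j$. The treated all have outcome $(2,b)$, where $b$ is at distance $2$ on leg $1$. Then $m_0=(0,o)\preceq(2,b)=m_1$, so MTR and MTS hold.

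At distance $s$ along leg $1$, the pooled Fr\'echet function of the second coordinate is
\[
\tfrac12(s-2)^2+\tfrac16\{(6-s)^2+2(6+s)^2\}=20+s^2 .
\]
It also increases along the other two legs. Hence $\F[Y_i(1)]=(1,o)$. Since $2-1<d(o,b)$, the Manski--Pepper upper bound $\F[Y_i(1)]\preceq m_1$ is false in this model.

\section{Manifold-valued outcomes}\label{sec:manifold}

On manifolds we can drop both completeness and the curvature restriction, and describe the orders explicitly.

\begin{assumption}\label{ass:manifold}
$\Y$ is a connected smooth Riemannian manifold without boundary. Any two points are joined by a unique minimizing geodesic, and $(x,y,s)\mapsto x\g{s}y$ is smooth.
\end{assumption}

Write $\log_xy$ for the initial velocity of $s\mapsto x\g{s}y$. A \emph{parallel cone field} is a family of closed convex cones $C_x\subset T_x\Y$ preserved by parallel transport. It is determined by one cone that is invariant under the holonomy group. It \emph{generates} the relation
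\begin{equation}\label{eq:cone}
x\preceq y\iff\log_xy\in C_x .
\end{equation}

\begin{proposition}\label{prop:manifold}
Suppose that Assumption~\ref{ass:manifold} holds.
\begin{description}
\item[(i)] A closed preorder satisfying (P1) is generated by a parallel cone field. If it has a strict comparison, then $\Y$ carries a nonzero parallel vector field. If it is a directed partial order, then $\Y$ has nonpositive sectional curvature.
\item[(ii)] If $\Y$ has nonpositive sectional curvature, then every parallel cone field generates a closed preorder satisfying (P1). This is a partial order if and only if the cones are pointed.
\end{description}
\end{proposition}

On a complete, simply connected manifold of nonpositive curvature, the closed preorders satisfying (P1) thus correspond one-to-one to the holonomy-invariant closed convex cones.

\begin{example}[Compositions and covariance matrices]
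The square-root map sends positive compositions with at least three parts to an open orthant of a sphere of dimension at least two. A parallel vector field would give planes of zero curvature. Hence no closed preorder with a strict comparison satisfies (P1) for the spherical metric, in contrast to the Aitchison metric. The Bures--Wasserstein manifold of positive definite matrices of size at least two has planes of positive curvature \citep{Takatsu11}. Hence no directed closed partial order on it satisfies (P1). \qed
\end{example}

\section{Conclusion}\label{sec:conclusion}

The metric determines which monotonicity arguments are available for a Fr\'echet mean. Under Assumption~\ref{ass:general}, the Manski--Pepper bounds require a Hilbert space and a cone. Under Assumption~\ref{ass:hadamard}, signing an effect requires a line factor, and for partial orders this factor also bounds the size of the effect. We have not determined whether the ordinal bounds (P2) alone force a Hilbert embedding under Assumption~\ref{ass:general}.

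\appendix

\section{Geometry of ordered geodesic spaces}

A geodesic $\gamma$ is \emph{increasing} if $\gamma(s)\preceq\gamma(s')$ for all $s\le s'$, and \emph{decreasing} if the reverse holds. The second assertion of the next lemma is essentially due to \citet{LL11}.

\begin{lemma}\label{lem:convex}
Let $\Y$ be uniquely geodesic and let $\preceq$ be a closed preorder. Then (P1) implies
\begin{equation}\label{eq:convex}
x\preceq y,\ x'\preceq y'\quad\Longrightarrow\quad x\g{s}x'\preceq y\g{s}y'\qquad(0\le s\le1).
\end{equation}
If $\Y$ is a Hadamard space, \eqref{eq:convex} implies $\F[Y]\preceq\F[Y']$ for all square-integrable $Y\preceq Y'$.
\end{lemma}

\begin{proof}
For the first assertion, apply (P1) to two-point distributions. For the second, \eqref{eq:convex} says that $\mathcal R$ is a closed convex subset of the Hadamard space $\Y\times\Y$. Projecting an outside point onto $\mathcal R$ strictly reduces its distance to every point of $\mathcal R$. So the mean of $(Y,Y')$, which is $(\F[Y],\F[Y'])$, lies in $\mathcal R$.
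\end{proof}

\begin{lemma}\label{lem:increasing}
Let $\Y$ be uniquely geodesic and let $\preceq$ be a closed preorder satisfying \eqref{eq:convex}. If a geodesic segment, ray, or line $\gamma$ has $\gamma(s_1)\preceq\gamma(s_2)$ for some $s_1<s_2$, then it is increasing.
\end{lemma}

\begin{proof}
It suffices to treat $\gamma:[0,1]\to\Y$. The set $P=\{(s,s'):\gamma(s)\preceq\gamma(s')\}$ is closed and convex, so it contains the triangle with vertices $(0,0)$, $(1,1)$, and $(s_1,s_2)$. On each compact subinterval of $(0,1)$, it therefore contains all pairs with $s'-s$ nonnegative and small enough. Transitivity gives $(s,s')\in P$ for $0<s\le s'<1$, and closedness gives the remaining pairs.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $\Y$ be uniquely geodesic, let $\mu$ be finitely supported, and let $m,y\in\Y$. If $m\g{p}y$ minimizes $(1-p)F_\mu+p\,d^2(\cdot,y)$ for every $p\in(0,1)$, then
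\begin{equation}\label{eq:variance}
F_\mu(y)=F_\mu(m)+d^2(m,y).
\end{equation}
\end{lemma}

\begin{proof}
Put $L=d(m,y)$ and $\phi(s)=F_\mu(m\g{s}y)-s^2L^2$. At $m\g{s}y$ the objective equals $(1-p)\phi(s)+L^2\{(s-p)^2+p(1-p)\}$. Minimality gives $\phi(p)-\phi(s)\le L^2(s-p)^2/(1-p)$ for $s,p\in(0,1)$. Interchanging $s$ and $p$ shows that $\phi'=0$ on $(0,1)$. By continuity, $\phi(1)=\phi(0)$.
\end{proof}

For a Hadamard space, let $\partial\Y$ be the set of classes of asymptotic rays, that is, rays at bounded distance from each other. Let $\angle_x$ be the Alexandrov angle at $x$. For $\zeta,\eta\in\partial\Y$, put $\angle(\zeta,\eta)=\sup_x\angle_x(\zeta,\eta)$. A line $\ell$ has ends $\ell^+$ and $\ell^-$. We use the following facts from \citet[Part II]{BH99}.

\begin{description}
\item[(H1)] The metric is convex on $\Y\times\Y$. If $q$ is the projection of $x\notin J$ onto a closed convex set $J$, then $\angle_q(x,w)\ge\pi/2$ for all $w\in J\setminus\{q\}$. Angles at a fixed point $x$ satisfy the triangle inequality, depend continuously on the other two points, and do not exceed the Euclidean comparison angles. The derivative of $d(\cdot,y)$ at $x$ in the direction of $y_0$ is $-\cos\angle_x(y_0,y)$. (Chapters 1--3.)
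\item[(H2)] From each $x$ there is a unique ray asymptotic to a given ray $\sigma$. It is the limit of $[x,\sigma(s)]$ as $s\to\infty$. (8.2.)
\item[(H3)] For a line $\ell$, $\eta\in\partial\Y$, and $s<s'$,
\[
\angle_{\ell(s)}(\ell^+,\eta)+\angle_{\ell(s')}(\ell^-,\eta)\le\pi .
\]
Moreover, $\angle_{\ell(s)}(\ell^+,\eta)$ increases to $\angle(\ell^+,\eta)$ as $s\to\infty$. (9.3 and 9.8.)
\item[(H4)] $(\partial\Y,\angle)$ is a complete CAT(1) space. A subset of circumradius less than $\pi/2$ has a unique circumcenter. (9.13 and 2.7.)
\item[(H5)] If every point lies on a line with two given ends, then $\Y=\R\times\Y'$, and these lines are the sets $\R\times\{z\}$. (2.14.)
\end{description}

Call nonempty sets $A^+,A^-\subset\partial\Y$ \emph{opposed} if, for every line $\ell$, we have $\ell^+\in A^+$ exactly when $\ell^-\in A^-$. Put
\[
\rho_A^\pm(\zeta)=\sup_{\eta\in A^\pm}\angle(\zeta,\eta),\qquad r_A=\inf_\zeta\rho_A^+(\zeta).
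\]

\begin{lemma}\label{lem:opposed}
Let $A^+,A^-$ be opposed sets in a geodesically complete Hadamard space.
\begin{description}
\item[(a)] For all $x$ and $\zeta$, $\sup_{\eta\in A^+}\angle_x(\zeta,\eta)=\rho_A^+(\zeta)$. For every line, $\rho_A^+(\ell^+)=\rho_A^-(\ell^-)$.
\item[(b)] If $r_A<\pi/2$, then $\Y=\R\times\Y'$, and the positive end of the line factor is the circumcenter of $A^+$.
\item[(c)] Suppose that $\Y$ is locally compact. Fix $x$, and let $S$ be the closure of the set of points at distance one from $x$ on rays from $x$ to $A^+$. If no distribution on $S$ has Fr\'echet mean $x$, then $r_A<\pi/2$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Part (a).} Fix a line $\ell$ and put
\[
f(s)=\sup_{\eta\in A^+}\angle_{\ell(s)}(\ell^+,\eta),\qquad
g(s)=\sup_{\eta\in A^-}\angle_{\ell(s)}(\ell^-,\eta).
\]
Let $s<s'$ and $\eta\in A^+$. Extend the ray from $\ell(s')$ to $\eta$ backward to a line. Its other end $\eta'$ lies in $A^-$, and $\angle_{\ell(s')}(\eta,\eta')=\pi$. By (H3) and the triangle inequality,
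\[
\angle_{\ell(s)}(\ell^+,\eta)\le\pi-\angle_{\ell(s')}(\ell^-,\eta)\le\angle_{\ell(s')}(\ell^-,\eta')\le g(s').
\]
Thus $f(s)\le g(s')$. Reversing $\ell$ and interchanging $A^+$ and $A^-$ gives $g(s')\le f(s)$. Since $s<s'$ were arbitrary, $f$ and $g$ equal one common constant. Suprema commute with increasing limits, so by (H3) this constant equals both $\rho_A^+(\ell^+)$ and $\rho_A^-(\ell^-)$. Finally, for any $x$ and $\zeta$ there is a line through $x$ with $\ell^+=\zeta$.

\emph{Part (b).} By (a), $A^+$ and $A^-$ have the same circumradius. By (H4) they have unique circumcenters $\zeta^+$ and $\zeta^-$. Through any point take a line with $\ell^+=\zeta^+$. Then $\rho_A^-(\ell^-)=r_A$ by (a), so $\ell^-=\zeta^-$. Apply (H5).

\emph{Part (c).} Closed balls are compact by the Hopf--Rinow theorem, so $S$ is compact. By (H1), the set
\[
\mathcal G=\{h\in C(S):h\ge d^2(q,\cdot)\text{ for some }q\in\Y\}
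\]
is convex. Suppose that it misses the open convex set $\{h:\max h<1\}$. The Hahn--Banach theorem then gives a probability measure $\mu$ on $S$ with $F_\mu(q)\ge1=F_\mu(x)$ for all $q$, contrary to the hypothesis.

Hence some $q$ has $R:=\max_{y\in S}d(q,y)<1$. Put $\delta=d(x,q)>0$. Comparison of angles gives, for $y\in S$,
\[
\cos\angle_x(q,y)\ge\frac{1+\delta^2-R^2}{2\delta}\ge\sqrt{1-R^2}.
\]
Extend $[x,q]$ to a ray with end $\zeta$. By (a), $\rho_A^+(\zeta)<\pi/2$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Assume (ii). Fr\'echet means are then ordinary means in the Hilbert space, and $\mathcal R$ is closed and convex. We have $m_{j\wedge t}\preceq\F[Y_i(t)\mid D_i=j]$, by MTR and Lemma~\ref{lem:convex} if $j\le t$, and by MTS if $j>t$. Averaging over $j$ gives the lower bound in \eqref{eq:MP}. The upper bound is symmetric.

Now assume (P3). Then (P1) holds, and hence so does \eqref{eq:convex}. Say that $z$ is \emph{Euclidean along} $\gamma:[0,1]\to\Y$ if
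\[
h(s)=d^2(z,\gamma(s))-s^2d^2(\gamma(0),\gamma(1))
\]
is affine in $s$. For a fixed geodesic $\gamma$, the set of such $z$ is closed.

\emph{Step 1 (Comparable points).} Let $\mu$ be finitely supported with mean $m$, and let $z$ be comparable with $m$. Take $Y_i(0)=Y_i(1)$, with distribution $\mu$ in one treatment group and $\delta_z$ in the other, and label the groups so that MTS holds. By (P3) and antisymmetry, the mean of $(1-p)\mu+p\delta_z$ is $m\g{p}z$ for each $p\in(0,1)$. Lemma~\ref{lem:variance} gives
\begin{equation}\label{eq:comparable}
F_\mu(z)=F_\mu(m)+d^2(m,z).
\end{equation}
Suppose that $z$ is comparable with $\gamma(s_0)$ for some $s_0\in(0,1)$. For $s_1<s_0<s_2$, apply \eqref{eq:comparable} to the distribution on $\{\gamma(s_1),\gamma(s_2)\}$ with mean $\gamma(s_0)$. It says that the three points $(s_j,h(s_j))$ are collinear. As $s_1$ and $s_2$ are arbitrary, $z$ is Euclidean along $\gamma$.

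\emph{Step 2 (Comparable endpoints).} If $z$ is comparable with $w$, then $z$ is Euclidean along $[y,w]$ for every $y$. Indeed, $y\g{s}z$ is comparable with $y\g{s}w$ by \eqref{eq:convex}. For $s\in(0,1)$ it is therefore Euclidean along $[y,w]$ by Step~1, and it tends to $z$ as $s\to1$.

If $B\preceq a$ and $B\preceq a'$, it follows that $a'$ is Euclidean along $[B,a]$ and that $B\g{s}a$ is Euclidean along $[B,a']$. The first fact gives
\[
d^2(a',B\g{s}a)=(1-s)d^2(B,a')+s\,d^2(a,a')-s(1-s)d^2(B,a).
\]
Substituting this into the corresponding formula for the second fact yields
\begin{equation}\label{eq:homothety}
d(B\g{s}a,B\g{s}a')=s\,d(a,a').
\end{equation}

\emph{Step 3 (All triangles).} Fix $a,a',z\in\Y$ and $\lambda\in(0,1)$, and put $m=a\g{\lambda}a'$. Choose a lower bound $B$ and an upper bound $T$ for $\{a,a',m,z\}$. For $s\in(0,1)$, let $a_s,a_s',m_s$ be the images of $a,a',m$ under $w\mapsto B\g{s}w$. By \eqref{eq:homothety}, $m_s=a_s\g{\lambda}a_s'$. Define
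\[
G_s(w)=(1-\lambda)d^2(w,a_s)+\lambda d^2(w,a_s')-d^2(w,m_s)-\lambda(1-\lambda)d^2(a_s,a_s').
\]
The points $a_s,a_s',m_s$ lie below $T$. By Step~2, $G_s$ is affine along $[z,T]$, because the quadratic terms cancel. By \eqref{eq:comparable}, $G_s$ vanishes at every point above $m_s$. Both $T$ and $z\g{s}T$ are such points, by \eqref{eq:convex}. Hence $G_s(z)=0$. Letting $s\to1$ shows that every point is Euclidean along every geodesic.

\emph{Step 4 (Embedding).} This step is a form of a classical result on Euclidean quadruples \citep{Blumenthal53}. Fix $o\in\Y$ and put
\[
k(x,y)=\tfrac12\{d^2(x,o)+d^2(y,o)-d^2(x,y)\}.
\]
By Step~3, $k$ is affine along geodesics in each argument. Repeated interpolation thus assigns to each finitely supported distribution $\mu$ a point $x_\mu$ with $k(x_\mu,\cdot)=\int k(x,\cdot)\,d\mu(x)$.

Since $k(o,\cdot)=0$, we may add mass at $o$ to any finitely supported signed measure $\sigma$ and so write it as $c(\mu-\nu)$ for distributions $\mu,\nu$. Then $\iint k\,d\sigma\,d\sigma=c^2d^2(x_\mu,x_\nu)\ge0$. Thus $k$ is positive semidefinite, and its feature map $\Psi$ is an isometry into a Hilbert space. The image is convex because $\Y$ is geodesic, and closed because $\Y$ is complete.

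\emph{Step 5 (Cone).} Identify $\Y$ with its image and put $K=\{c(y-x):c\ge0,\ x\preceq y\}$. This cone is convex by \eqref{eq:convex}. Suppose that $y-x=c(y'-z)$ with $z\preceq y'$ and $c>0$. For $s=1/(1+c)$,
\[
z\g{s}x\preceq y'\g{s}x=z\g{s}y .
\]
We finish with the cancellation argument of \citet{DMO04}. Let $s>0$ now be the largest number in $[0,1]$ with $z\g{s}x\preceq z\g{s}y$. For $\beta=1/(1+s)$,
\begin{align*}
\beta(z\g{s}x)+(1-\beta)x&\preceq\beta(z\g{s}y)+(1-\beta)x\\
&=\beta(z\g{s}x)+(1-\beta)y\preceq\beta(z\g{s}y)+(1-\beta)y .
\end{align*}
The two extreme terms are $z\g{s'}x$ and $z\g{s'}y$ with $s'=2s/(1+s)$. Maximality forces $s=1$, so $x\preceq y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
\emph{Proof of part (i).} By Lemma~\ref{lem:convex}, \eqref{eq:convex} holds.

\emph{Step 1 (The order at infinity).} Let $\sigma$ be an increasing unit-speed ray and let $x\in\Y$. Then $x\g{s}\sigma(0)\preceq x\g{s}\sigma(1/s)$. As $s\to0$, the left side tends to $x$. By (H2), the right side tends to the point at distance one on the ray from $x$ asymptotic to $\sigma$. That ray is therefore increasing, by closedness and Lemma~\ref{lem:increasing}. The same holds for decreasing rays.

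Let $C^+$ and $C^-$ be the sets of ends of increasing and decreasing rays. By Lemma~\ref{lem:increasing} and geodesic completeness, they are opposed. Moreover, distinct points satisfy $x\preceq y$ exactly when $y$ lies on a ray from $x$ to a point of $C^+$.

\emph{Step 2 (Partial orders).} Fix $x$ and let $S=\{y:x\preceq y,\ d(x,y)=1\}$. Suppose that some $Y$ with values in $S$ has mean $x$. Choose $y_0$ in its support, and let $\theta=\mathbb P[d(Y,y_0)<1/2]>0$. Let $Y'=Y$ on this event and $Y'=x$ otherwise. Then $x\preceq Y'\preceq Y$, so $\F[Y']=x$ by Lemma~\ref{lem:convex} and antisymmetry. But convexity of the squared distance gives
\[
\E[d^2(x\g{s}y_0,Y')]-\E[d^2(x,Y')]\le-\tfrac34\theta s+s^2,
\]
which is negative for small $s>0$. This is a contradiction.

Lemma~\ref{lem:opposed}(c) now gives $r_C<\pi/2$, and Lemma~\ref{lem:opposed}(b) gives a splitting along the circumcenter $\zeta^+$ of $C^+$. On a unit-speed ray from $x$ to $\eta$, the coordinate $u$ has constant slope $\cos\angle_x(\zeta^+,\eta)$. For $\eta\in C^+$ this is at least $\kappa:=\cos r_C>0$, which proves \eqref{eq:kappa}.

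\emph{Step 3 (Preorders).} Put $A^\pm=\{\zeta\in C^\pm:\rho_C^\pm(\zeta)\le\pi/2\}$. We first show that $A^+$ is nonempty. Take $x\preceq y$ with $y\not\preceq x$, and let $q$ be the projection of $x$ onto the closed convex set $J=\{w:y\preceq w\}$. Then $q\ne x$ and $x\preceq q$, so $[x,q]$ extends to an increasing line $\ell$. For $\eta\in C^+$, the ray from $q$ to $\eta$ stays in $J$. Thus $\angle_q(\ell^-,\eta)\ge\pi/2$ by (H1), and $\angle_x(\ell^+,\eta)\le\pi/2$ by (H3). Lemma~\ref{lem:opposed}(a) shows that $\ell^+\in A^+$. It also shows that $A^+$ and $A^-$ are opposed.

Any two points of $A^+$ make an angle of at most $\pi/2$. Hence the set $S$ of Lemma~\ref{lem:opposed}(c) satisfies $\angle_x(y_0,y)\le\pi/2$ for all $y_0,y\in S$. Let $\mu$ be a distribution on $S$ and let $y_0$ be in its support. The derivative of $F_\mu$ at $x$ in the direction of $y_0$ is $-2\int\cos\angle_x(y_0,y)\,d\mu(y)<0$. So $x$ is not the mean of $\mu$. Therefore $r_A<\pi/2$, and $\Y$ splits along the circumcenter $\zeta^+$ of $A^+$.

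To see that $u$ is nondecreasing, it suffices to show that $\theta:=\angle(\zeta^+,\eta)\le\pi/2$ for each $\eta\in C^+$. Every $\alpha\in A^+$ has $\angle(\alpha,\eta)\le\pi/2$, so $\theta\le r_A+\pi/2<\pi$. Suppose that $\theta>\pi/2$. Let $\zeta$ be the point of the geodesic $[\zeta^+,\eta]$ in $\partial\Y$ at distance $\pi/2$ from $\eta$. CAT(1) comparison gives, for all $\alpha\in A^+$,
\[
\cos\angle(\zeta,\alpha)\ge\frac{\cos\angle(\zeta^+,\alpha)+\sin(\theta-\pi/2)\cos\angle(\eta,\alpha)}{\sin\theta}\ge\frac{\cos r_A}{\sin\theta}.
\]
Since $\sin\theta<1$, this contradicts the definition of $r_A$.

\smallskip
\emph{Proof of part (ii).} Relation \eqref{eq:light} is a directed closed partial order. It satisfies \eqref{eq:convex} because the metric of $\Y'$ is convex. Apply Lemma~\ref{lem:convex}.

\smallskip
\emph{Proof of part (iii).} Suppose that the order has the stated form. Under MTR, the $\N$-coordinates of $Y_i(0)$ and $Y_i(1)$ agree. Under MTS, this coordinate has the same mean in both groups, and hence in the population. The Euclidean coordinate obeys \eqref{eq:MP} by linearity. So (P3) holds, and therefore (P2).

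Conversely, assume (P2). If the order is equality, take $K=\{0\}$. Otherwise part (i) supplies $u$ and $\kappa$. Write $n_x$ for the $\N$-coordinate of $x$, and put
\[
\Lambda=\sup\left\{\frac{d(n_x,n_y)}{u(y)-u(x)}:x\preceq y,\ x\ne y\right\}\le\frac1\kappa .
\]
Along a ray, the slope of $u$ and the speed of the $\N$-coordinate are constant, and both are the same for asymptotic rays. The ratio therefore depends only on the end $\eta\in C^+$. All its values occur with $x$ fixed and $d(x,y)=1$, so by compactness the supremum is attained at some $\eta\in C^+$.

Suppose that $\Lambda>0$. Rays toward $\eta$ then project to mutually asymptotic nonconstant rays in $\N$, with an end $\eta_\N$. Let $\mu$ be any two-point distribution on $\N$, with mean $n$. Regard it as a distribution on $\{0\}\times\N$, with mean $x=(0,n)$. Let $y\ne x$ lie on the ray from $x$ to $\eta$, and let $w$ be the mean of $(1-p)\mu+p\delta_y$.

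Applying (P2) with $Y_i(0)=Y_i(1)$ gives $x\preceq w\preceq y$. Also, $u(w)=(1-p)u(x)+p\,u(y)$. By the definition of $\Lambda$ and the choice of $\eta$,
\[
d(n,n_w)\le p\,d(n,n_y),\qquad d(n_w,n_y)\le(1-p)\,d(n,n_y).
\]
Hence $n_w=n\g{p}n_y$ for every $p\in(0,1)$. Lemma~\ref{lem:variance}, applied in $\N$, yields
\[
\int\{d^2(a,n_y)-d^2(n,n_y)\}\,d\mu(a)=F_\mu(n).
\]
Divide by $2d(n,n_y)$ and send $y$ to infinity along the ray. We obtain $\int b\,d\mu=b(n)$, where $b$ is a Busemann function of $\eta_\N$. Thus $b$ is affine along every geodesic of $\N$.

We recall the standard deduction of a splitting. Take a line $\ell$ in $\N$ with $\ell^+=\eta_\N$. Then $b$ has slope $-1$ on all of $\ell$. Being affine and Lipschitz, $b$ has slope $-1$ on every ray to $\ell^+$ and slope $+1$ on every ray to $\ell^-$. Since $b$ is $1$-Lipschitz, the two rays from any point form a line. By (H5), $\N$ has a line factor, which is a contradiction.

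So $\Lambda=0$, and comparable points have the same $\N$-coordinate. By Step~1 of part (i), comparability depends only on the direction of $v'-v$. The admissible differences form a cone $K$. It is closed, convex, and pointed because the order is closed, transitive, and antisymmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
MTR gives $Y_i(0)\preceq Y_i\preceq Y_i(1)$, so the means are ordered by Lemma~\ref{lem:convex}. Since $u$ is nondecreasing and commutes with conditional means, MTS gives
\[
\E[u(Y_i(0))]\ge\E[u(Y_i)\mid D_i=0],\qquad \E[u(Y_i(1))]\le\E[u(Y_i)\mid D_i=1].
\]
Hence $\E[u(Y_i)]-\E[u(Y_i(0))]\le p\Delta$ and $\E[u(Y_i(1))]-\E[u(Y_i)]\le(1-p)\Delta$. Apply \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:manifold}]
Write $R_wv=R(v,w)w$. The operator $R_w$ is symmetric, and it is negative semidefinite for all $w$ exactly when the sectional curvature is nonpositive. Along a geodesic with velocity $w$, Jacobi fields satisfy $J''=-R_wJ$. We work in parallel frames.

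\smallskip
\emph{Proof of part (i).} Let $C_x$ consist of those $v$ for which $s\mapsto\exp_x(sv)$ is increasing for small $s\ge0$. Lemma~\ref{lem:increasing} gives \eqref{eq:cone}. Since $\log_x$ is a homeomorphism near $x$, the cone $C_x$ is closed.

Let $x(s)$ and $y(s)$ be geodesics whose initial velocities lie in the cones. By \eqref{eq:convex}, $x(s)\g{\lambda}y(s)$ lies above its initial point for small $s\ge0$. Its initial velocity therefore lies in the closed cone at that point. Thus \emph{along a short geodesic, a Jacobi field whose two endpoint values lie in the cones lies in the cones throughout}. For a constant geodesic, this says that $C_x$ is convex.

Along a unit-speed geodesic $c$, a Jacobi field on $[-h,h]$ satisfies
\begin{equation}\label{eq:jacobi}
J(0)=\frac{J(-h)+J(h)}2+\frac12\int_{-h}^h(h-|s|)R_{c'(s)}J(s)\,ds .
\end{equation}
Taking $J(h)=0$ shows that a linear map $I+O(h^2)$ sends $C_{c(-h)}$ into $C_{c(0)}$. The error is uniform on compact segments. Composing $O(1/h)$ such maps and letting $h\to0$ shows that parallel transport along any geodesic maps cone into cone. Reversing the geodesic gives equality. Approximating curves by broken geodesics, we conclude that the field is parallel.

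Fix a point. Let $C$ be its cone, $C^*$ the dual cone, and $H$ the closure of the holonomy group, which is compact. A strict comparison gives $v\in C$ with $-v\notin C$. If $q$ is the point of $C$ nearest to $-v$, then $v+q$ is a nonzero element of $C\cap C^*$. All its images under $H$ have nonnegative inner product with it. Their Haar average is therefore a nonzero $H$-fixed vector, which extends to a parallel vector field.

Now suppose that the order is a directed partial order. The spans of the cones form a parallel, hence integrable, distribution. Comparable points lie on the same leaf, so by directedness there is only one leaf. Thus $C$ has interior points, and it is pointed by antisymmetry. Averaging an interior point over $H$ gives a parallel field $e$ in the interior of the cones. In particular, $R_we=0$ for all $w$.

Let $w$ be a unit vector. Taking $J(-h)=J(h)$ in \eqref{eq:jacobi} shows that a linear map $I+\tfrac12h^2R_w+o(h^2)$ preserves $C$. Taking powers and limits, $\exp(sR_w)$ preserves $C$ for all $s\ge0$. It also fixes $e$, so it preserves $(e-C)\cap(C-e)$, a bounded neighborhood of zero. Hence $R_w$ has no positive eigenvalue.

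\smallskip
\emph{Proof of part (ii).} The first step follows \citet{IL19}. Let $f$ be a smooth, convex, holonomy-invariant function on a tangent space. Fix $v$, and let $\xi$ and $Q$ be the gradient and Hessian of $f$ at $v$. Curvature operators lie in the holonomy algebra, so $\langle R(a,b)v,\nabla f(v)\rangle=0$ for all $a,b,v$. Differentiate in $v$ in a direction $w'$, and then set $a=v$ and $b=w$. This gives
\[
\langle R(v,w)w',\xi\rangle=\langle QR_vw,w'\rangle .
\]
The left side is symmetric in $w$ and $w'$, by the Bianchi identity and $\langle R(w,w')v,\xi\rangle=0$. So the positive semidefinite operator $Q$ commutes with the negative semidefinite operator $R_v$. Hence $\langle R(v,w)w,\xi\rangle\le0$. For any Jacobi field it follows that
\[
(f\circ J)''=\langle\nabla^2f(J)J',J'\rangle-\langle R_wJ,\nabla f(J)\rangle\ge0 .
\]
Apply this to the convolutions of $\operatorname{dist}(\cdot,C)$ with isotropic Gaussian kernels, and let the variance tend to zero. Then $\operatorname{dist}(J,C)$ is convex. So a Jacobi field whose endpoint values lie in the cones lies in the cones throughout.

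Call a piecewise smooth curve \emph{conal} if its velocity lies in the cones. If $x\preceq y$, then $[x,y]$ is conal. Conversely, let $c$ be a conal curve starting at $x$. The derivative of $\log_xc(s)$ is $J'(0)$, where $J$ is a Jacobi field along $[x,c(s)]$ with $J(0)=0$ and $J(1)=c'(s)$. This derivative lies in $C_x$, so $\log_xc(s)\in C_x$. Thus $x\preceq y$ exactly when a conal curve leads from $x$ to $y$.

The relation is therefore a preorder, and it is closed by continuity of $\log$. Since $\log_yx$ is the parallel translate of $-\log_xy$, it is antisymmetric exactly when the cones are pointed. If $x\preceq y$ and $x'\preceq y'$, the curve $s\mapsto(x\g{s}y)\g{\lambda}(x'\g{s}y')$ is conal by the Jacobi field property. This proves \eqref{eq:convex}.

Finally, a space of nonpositive curvature whose geodesics are unique and vary continuously is CAT(0) \citep[II.4.9]{BH99}. The completion of $\Y$ is then a Hadamard space. The closure of $\mathcal R$ is convex in the square of the completion and meets $\Y\times\Y$ in $\mathcal R$. A Fr\'echet mean in $\Y$ is also the mean in the completion, by density. The projection argument of Lemma~\ref{lem:convex} gives (P1).
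\end{proof}

\end{document}
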